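# Bounded KKT multipliers and metric subregularity for infinitely many uniformly regular nonsmooth constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study multiobjective problems in $\mathbb R^n$ with arbitrarily many inequality and equality constraints. The constraints are assumed equi-Lipschitz and uniformly regular, which includes convex and uniformly weakly convex families. Metric subregularity gives locally bounded Karush-Kuhn-Tucker (KKT) multipliers. The converse is known for inequalities, but it fails for a single nonsmooth equality. We prove that it becomes true once **one explicit redundant equality** is added. The new function is as regular as the data, is convex when they are, and creates no new multipliers. Together with the upper envelope of the constraints, it reduces the whole system locally to one inequality and one equality.

We also prove a Lyusternik-type theorem. When multipliers are bounded, the feasible set is locally path connected and has an integer local dimension $k$. It is locally covered by finitely many Lipschitz $k$-graphs, and is a Lipschitz manifold on a relatively open dense subset. Multipliers are expressed through upper envelopes, and they are the usual ones under the Pshenichnyi-Levin-Valadier property.

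**Key words:** semi-infinite optimization, equality constraint, metric subregularity, bounded multiplier, weak efficiency, Lyusternik theorem

## INTRODUCTION

A semi-infinite program has finitely many variables and any number of constraints; see [1] for the theory and its applications. A central task is to decide when its solutions satisfy the KKT conditions. Infinite families of equalities are particularly difficult, because their gradients cannot be linearly independent.

For convex inequalities, Li, Nahak and Singer [2] analysed the Abadie constraint qualification (ACQ) and the Pshenichnyi-Levin-Valadier (PLV) property. Mordukhovich and Nghia [3] treated differentiable nonconvex programs, and Kanzi [4] nonsmooth ones with finitely many equalities. Huy, Tinh, Tung and Oanh [5] admitted infinitely many Clarke regular equalities. They derived ACQ from directional metric subregularity, combined with PLV, a strictly feasible direction and a concavity assumption. They then obtained multipliers under a closedness condition. This raises two questions. Is metric subregularity really what the multiplier rule requires? What does it say about the solution set of infinitely many nonsmooth equalities?

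For inequalities, both answers are known. Subregularity implies bounded multipliers in great generality [6]. Lewis and Pang [7] and Zheng and Ng [8] proved the converse for convex inequalities, and Zheng and Ng [9] extended it to subsmooth systems. Subregular weakly convex inequalities define sets of positive reach, whose structure was described by Federer [10] and by Rataj and Zajíček [11]. Related covering theorems hold for WDC sets [12]. Nonsmooth equalities lie outside these theories. Their graphs are not subsmooth, and their solution sets need not be locally contractible.

We answer both questions for uniformly regular constraints with arbitrary index sets. Theorem 3.1 shows that locally bounded multipliers are equivalent to metric subregularity after one redundant equality is added, and Example 3.1 shows that this equality cannot be omitted. The main step is an error bound based at an arbitrary feasible point, where the usual argument uses a nearest one. Theorem 3.2 describes the feasible set. Two corollaries characterize the sets whose distance function is locally comparable to a difference of convex (DC) functions, and bound the size of generic efficient sets for weakly convex data. All results are local and finite-dimensional. Our regularity hypothesis is a uniform version of that in [5], and is also imposed on the inequalities.

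Section *Preliminaries* collects the tools, and Section *Main results* contains the theorems, proofs and examples.

## PRELIMINARIES

We write $B(x,\rho)$ and $\bar B(x,\rho)$ for open and closed Euclidean balls, and $\mathbb B$ for the closed unit ball. The distance to $A$ is $d_A$, the orthogonal projection onto a subspace $W$ is $\pi_W$, and Hausdorff measure is $\mathcal H^k$. The contingent cone of $A$ at $y$ is $T(A,y)$. If $y$ is a nearest point of $A$ to $x\ne y$, then $(x-y)/|x-y|$ is a *unit proximal normal* to $A$ at $y$. A *Lipschitz $k$-graph over $W$* is the graph of a Lipschitz map $W\to W^\perp$, where $\dim W=k$. The symbols $\partial\varphi$ and $\varphi^0$ denote the Clarke subdifferential and directional derivative [13].

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Put $\eta(t)=t\omega(t)$ and $\Phi(t)=\int_0^t\omega$. By concavity,

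$$\eta\le2\Phi,\qquad \eta(\lambda st)\le\lambda^2s\,\eta(t)\quad(0\le s\le1\le\lambda).\tag{1}$$

**Definition 2.1.** A function $\varphi$ on an open ball $X$ is *$(L,\omega)$-regular* if it is $L$-Lipschitz and

$$\varphi(x)\ge\varphi(y)+\langle a,x-y\rangle-\eta(|x-y|)\qquad(x,y\in X,\ a\in\partial\varphi(y)).\tag{2}$$

A family is *uniformly regular* if the same $L$ and $\omega$ serve all its members.

This is a quantitative form of the lower-$C^1$ property [14]. The case $\omega=0$ is convexity, and linear $\omega$ is weak convexity. A Lipschitz $C^1$ function whose gradient has modulus of continuity $\omega$ also qualifies.

**Proposition 2.1.** *Let $\varphi$ be $(L,\omega)$-regular.*

(i) *The directional derivative of $\varphi$ exists and equals $\varphi^0$. Hence $\partial\varphi(y)\subset\partial\psi(y)$ whenever $\psi\ge\varphi$ also satisfies Definition 2.1, with any constants, and $\psi(y)=\varphi(y)$.*

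(ii) *For $s\in[0,1]$, $\varphi((1-s)y+sx)\le(1-s)\varphi(y)+s\varphi(x)+2s\,\eta(|x-y|)$.*

(iii) *A finite-valued supremum of $(L,\omega)$-regular functions is $(L,\omega)$-regular.*

(iv) *The function $\Phi(|\cdot|)$ is $C^1$, and its gradient has modulus of continuity $3\omega$.*

***Proof.*** Part (i) follows by letting $x\to y$ along a ray in (2). For (ii), apply (2) from the intermediate point to $x$ and to $y$, and average.

For (iii), take limits of subgradients of almost maximal members. This gives at each $y$ a vector $a$ satisfying (2) for the supremum, and $a$ is the gradient wherever one exists. The set of pairs $(y,a)$ satisfying (2) is closed and is convex in $a$. It therefore contains the graph of the Clarke subdifferential.

For (iv), the gradient is $\omega(|x|)x/|x|$. Let $|x|\ge|x'|>0$ and $t=|x-x'|$. The gradients at $x$ and $x'$ differ by at most $\omega(t)+\omega(|x'|)\min\{2,t/|x'|\}\le3\omega(t)$. □

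We use the following known results.

**Proposition 2.2.**

(i) [15] *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, with centroid $c$ taken in its affine hull. An affine function $w\ge0$ on $K$ satisfies $w(c)\ge\max_Kw/(n+1)$. There is also a possibly degenerate ellipsoid $\mathcal E$ centred at $0$ with $z+\mathcal E\subset K\subset z+n\mathcal E$ for some $z$.*

(ii) [16, Chapter 4] *Let $S\subset\mathbb R^n$ be locally compact, and let $\Psi$ be continuous on $S$ with compact convex values. If $\Psi(x)\cap T(S,x)\neq\emptyset$ on $S$, then $\dot x\in\Psi(x)$ has a local solution in $S$ from every point of $S$.*

(iii) [17; 18, Corollary 4.15] *If $p,q$ are DC on an open subset of $\mathbb R^N$, the graph of $\partial p-\partial q$ has locally finite $\mathcal H^N$ measure.*

(iv) [19, 2.10.25] *If $\mathcal H^{n+l}(\Gamma)<\infty$, almost every fibre of a Lipschitz map $\Gamma\to\mathbb R^n$ has finite $\mathcal H^l$ measure.*

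## MAIN RESULTS

On $X=B(x_0,R)\subset\mathbb R^n$, consider

$$\text{(P)}\qquad\min\,(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_i(x)\le0\ (i\in I),\quad h_j(x)=0\ (j\in J).$$

The sets $I$ and $J$ are arbitrary, and $\Omega$ is the feasible set. Our standing assumption is:

**(A)** $x_0\in\Omega$, and all $g_i$ and $h_j$ are $(L,\omega)$-regular on $X$.

Define

$$H=\max\{0,\sup_jh_j\},\qquad G=\max\{H,\sup_ig_i\},\qquad r=\max\{G,\sup_j|h_j|\}.$$

Unlike the envelope in [5], $H$ does not involve the functions $-h_j$. Thus $G$ and $H$ are $(L,\omega)$-regular. Both vanish on $\Omega$, where $0\in\partial H(y)\subset\partial G(y)$. For $y\in\Omega$, put

$$I(y)=\{i:g_i(y)=0\},\qquad M(y)=\partial G(y)-\partial H(y).$$

**Definition 3.1.** Let $y\in\Omega$.

(i) The point $y$ is a *local weak efficient solution* if no nearby feasible point strictly improves every objective.

(ii) The system is *metrically subregular* (MS) at $x_0$ if $d_\Omega\le\kappa r$ near $x_0$ for some $\kappa>0$.

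(iii) *PLV* holds at $y$ if $\partial H(y)$ is the convex hull of $0$ and the sets $\partial h_j(y)$, and $\partial G(y)$ is the convex hull of these and the sets $\partial g_i(y)$, $i\in I(y)$.

(iv) *ACQ* holds at $y$ if $T(\Omega,y)$ equals
$$\mathcal L(y)=\{d:\ g_i^0(y;d)\le0\ (i\in I(y)),\ \ h_j^0(y;d)=0\ (j\in J)\}.$$

**Definition 3.2.** The *bounded KKT condition* (BKKT) holds at $x_0$ if there are $\kappa>0$ and a neighborhood $U$ of $x_0$ with the following property. Whenever $y\in U$ locally minimizes over $\Omega$ a function $f$ that is $C^1$ near $y$,

$$0\in\nabla f(y)+\kappa|\nabla f(y)|\,M(y).\tag{3}$$

Take a finite nonnegative combination of vectors from $\partial g_i(y)$, $i\in I(y)$, and $\pm\partial h_j(y)$. If its total weight is at most $\kappa$, it lies in $\kappa M(y)$. Conversely, under PLV each element of $\kappa M(y)$ is such a combination, of weight at most $2\kappa$. So (3) is a bounded version of the rule for the convex cone generated by the set $\triangle$ of [5]. An equality may enter with both signs.

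For $0<\rho\le R/4$, let $\Omega_\rho=\Omega\cap\bar B(x_0,\rho)$. With $c(y)$ the centroid of $\partial H(y)$, define

$$h_\rho(x)=\sup_{y\in\Omega_\rho}\big\{\langle c(y),x-y\rangle-4\Phi(|x-y|)\big\}.\tag{4}$$

Finally, put $C(L)=46(4L+2)^{(4L+1)^n}$.

**Theorem 3.1.** *Assume* (A).

(I) *The function $h_\rho$ is $(L+4\omega(2R),12\omega)$-regular and $h_\rho\le H$. For $y\in\Omega_\rho$, one has $h_\rho(y)=0$ and $\partial h_\rho(y)\subset\partial H(y)$. Moreover,*
$$r\le(n+1)(G-h_\rho)\quad\text{on }X.$$
*In particular, within $B(x_0,\rho)$ the constraints of* (P) *are equivalent to $G\le0$, $h_\rho=0$.*

(II) *The following are equivalent.*

(a) *BKKT holds at $x_0$.*

(b) *For every sufficiently small $\rho$ there is $\mu>0$ with*
$$d_\Omega\le\mu\,(G-h_\rho)\quad\text{on }B(x_0,\rho).\tag{5}$$

(c) *On some ball about $x_0$, the system can be made metrically subregular by adding a uniformly regular, possibly empty, family of equalities whose functions vanish on $\Omega$ and are majorized by $H$.*

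(d) *There are $\kappa>0$ and a neighborhood $U$ of $x_0$ such that the following holds for every $m$. If $y\in U$ is a local weak efficient solution for objectives that are $K$-Lipschitz near $y$, then there are $\alpha_k\ge0$ with $\sum_k\alpha_k=1$ and*
$$0\in\sum_{k=1}^m\alpha_k\partial f_k(y)+\kappa K\,M(y).\tag{6}$$

*In* (c)*, the single equality $h_\rho=0$ suffices. If* (3) *holds with constant $\kappa$ on $B(x_0,4\rho)$, one may take $\mu=(n+1)\kappa\,C(\kappa L)$.*

The proof uses two lemmas. For $(L,\omega)$-regular functions $p\ge q$ with $p(y)=q(y)$, set

$$E(x,y)=p(x)-p(y)+q^0(y;y-x)+2\eta(|x-y|).\tag{7}$$

Call $\ell(x')=q(y)+\langle b,x'-y\rangle$, with $b\in\partial q(y)$, a *tangent function* of $q$ at $y$. Then $E(x,y)$ is the maximum of $p(x)-\ell(x)+2\eta(|x-y|)$ over these functions. By (2), each such expression is at least $\eta(|x-y|)$.

**Lemma 3.1.** *Let $p\ge q$ be $(L,\omega)$-regular on $B(x_0,4\rho)$, and let them agree on a relatively closed set $A\ni x_0$. Suppose that every unit proximal normal to $A$ at every $y\in A$ belongs to $\partial p(y)-\partial q(y)$. Then*

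$$d_A(x)\le C(L)\,E(x,y)\qquad\text{for all }x\in\bar B(x_0,\rho),\ y\in A\cap\bar B(x_0,\rho).$$

***Proof.*** Fix $x$ and $y$. Write $t=|x-y|$, $\bar\eta=\eta(t)$ and $E=E(x,y)\ge\bar\eta$. For $0<s\le1$, put

$$x_s=y+s(x-y),\qquad\delta_s=d_A(x_s),\qquad\theta(s)=\delta_s/s.$$

We must bound $\theta(1)$. By Proposition 2.1(ii), every tangent function $\ell$ at $y$ satisfies

$$p(x_s)-\ell(x_s)\le sE.\tag{8}$$

If $\delta_s>0$, choose a nearest point $y_s\in A$ to $x_s$. Then $\delta_s\le st$ and $|y_s-y|\le2st$. Write
$$(x_s-y_s)/\delta_s=a_s-b_s,\qquad a_s\in\partial p(y_s),\quad b_s\in\partial q(y_s),$$
and let $\ell_s$ be the tangent function at $y_s$ with slope $b_s$. By (1), (2) and $p(y_s)=q(y_s)$,

$$\delta_s=\langle a_s-b_s,x_s-y_s\rangle\le p(x_s)-\ell_s(x_s)+s\bar\eta.$$

**Step 1. A tangent function of similar slope may replace $\ell_s$.** Let $\ell'$ be a tangent function of $q$ at $y'$ with slope $b'$, where $|y'-y|\le2st$ and $|b'-b_s|\le1/2$. Since $|y_s-y'|\le4st$, we have $q(y_s)\ge\ell'(y_s)-16s\bar\eta$. Hence
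$$\ell_s(x_s)\ge\ell'(x_s)-16s\bar\eta-\delta_s/2,$$
and therefore

$$\delta_s\le2\big(p(x_s)-\ell'(x_s)\big)+34s\bar\eta.\tag{9}$$

For small $s$, upper semicontinuity of $\partial q$ places $b_s$ within $1/2$ of $\partial q(y)$. Taking $y'=y$ and using (8), we get $\theta(s)\le36E$ for all small $s$.

**Step 2. A repeated slope limits the growth of $\theta$.** Suppose $\sigma<s$, that $\delta_\sigma,\delta_s>0$, and that $|b_s-b_\sigma|\le1/2$. Fix a tangent function $\ell$ at $y$ and put $u=\ell_\sigma-\ell$. By (1) and (2), $u(y)\le4\sigma\bar\eta$. By the Lipschitz bound and (2),

$$\ell_\sigma(x_\sigma)\ge q(x_\sigma)-2L\delta_\sigma\ge\ell(x_\sigma)-\sigma\bar\eta-2L\delta_\sigma.$$

Since $u$ is affine,

$$u(x_s)=\frac s\sigma u(x_\sigma)-\Big(\frac s\sigma-1\Big)u(y)\ge-s\big(5\bar\eta+2L\theta(\sigma)\big).$$

Insert this and (8) into (9), with $\ell'=\ell_\sigma$. We obtain

$$\theta(s)\le46E+4L\,\theta(\sigma).\tag{10}$$

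**Step 3. Counting slopes.** Let $E'>E$, $N=\lfloor(4L+1)^n\rfloor$ and $\theta_k=46E'(4L+2)^k$. Suppose that $\theta(1)\ge\theta_N$. The function $\theta$ is continuous on $(0,1]$ and smaller than $\theta_0$ near $0$. So there are $s_0<\dots<s_N$ with $\theta(s_k)=\theta_k$.

For $k<l$ we have $\theta_l>46E+4L\theta_k$, so (10) forces $|b_{s_k}-b_{s_l}|>1/2$. By comparison of volumes, $L\mathbb B$ contains at most $(4L+1)^n$ points separated in this way. We have found $N+1$, a contradiction. Hence $\theta(1)<C(L)E'$, and we let $E'\downarrow E$. □

The next construction adapts the extension of a convex function by its tangent planes; compare [20]. Here the slopes are chosen to be centroids.

**Lemma 3.2.** *Let $p\ge q$ be $(L,\omega)$-regular on $X$ and agree on a nonempty set $S\subset X$. Let $c(y)$ be the centroid of $\partial q(y)$, and put*
$$q_S(x)=\sup_{y\in S}\{q(y)+\langle c(y),x-y\rangle-4\Phi(|x-y|)\}.$$
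*Then $q_S$ is $(L+4\omega(2R),12\omega)$-regular, $q_S\le q$ with equality on $S$, and*
$$(n+1)\big(p(x)-q_S(x)\big)\ge\inf_{y\in S}E(x,y).$$

***Proof.*** Since $4\Phi\ge2\eta$, inequality (2) gives $q_S\le q$. The choice $y=x$ gives equality on $S$. Regularity follows from Proposition 2.1(iii) and (iv).

For fixed $x$ and $y$, the affine function
$$w(b)=p(x)-q(y)-\langle b,x-y\rangle+2\eta(|x-y|)$$
is nonnegative on $\partial q(y)$, with maximum $E(x,y)$. Thus $w(c(y))\ge E(x,y)/(n+1)$ by Proposition 2.2(i). Use $4\Phi\ge2\eta$ again and take the infimum over $y$. □

***Proof of Theorem 3.1.*** Let $y\in\Omega$ and $a\in\partial h_j(y)\subset\partial H(y)$. By (2), $-h_j(x)\le\langle a,y-x\rangle+\eta(|x-y|)$. Since $G\ge0$ and $H^0(y;\cdot)\ge0$,

$$r(x)\le G(x)+H^0(y;y-x)+\eta(|x-y|).\tag{11}$$

The right side is at most $E(x,y)$ for $p=G$, $q=H$. Lemma 3.2 with $S=\Omega_\rho$ and Proposition 2.1(i) now give (I).

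(a)⇒(b). Let (3) hold on $B(x_0,4\rho)$. Applied to squared distances, it shows that every unit proximal normal at $y\in\Omega\cap B(x_0,4\rho)$ lies in $\kappa M(y)$. Apply Lemma 3.1 to $\kappa G$ and $\kappa H$, which are $(\kappa L,\kappa\omega)$-regular. With $E$ formed from $G$ and $H$, this gives
$$d_\Omega(x)\le\kappa\,C(\kappa L)\,E(x,y)\qquad(x\in B(x_0,\rho),\ y\in\Omega_\rho).$$
Lemma 3.2 yields (5) with the stated constant.

(b)⇒(c). Add the equality $h_\rho=0$ on $B(x_0,\rho)$. The new residual is at least $\max\{G,|h_\rho|\}\ge(G-h_\rho)/2$.

(c)⇒(d). On the ball in question, the enlarged system has the same $\Omega$, $G$ and $H$, and satisfies (A) with larger constants. So we may assume $d_\Omega\le\kappa r$ on an open neighborhood $U$ of $x_0$.

Let $y\in U$ be as in (d). The function $\psi=\max_k(f_k-f_k(y))$ is $K$-Lipschitz near $y$ and has a local minimum $0$ over $\Omega$ there. Hence $\psi+K\kappa r\ge\psi+Kd_\Omega\ge0$ near $y$. Use (11) at $x=y+sd$, divide by $s$ and let $s\downarrow0$:

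$$\psi^0(y;d)+K\kappa\big(G^0(y;d)+H^0(y;-d)\big)\ge0\qquad(d\in\mathbb R^n).$$

The left side is the support function of the compact convex set $\partial\psi(y)+K\kappa M(y)$, which therefore contains $0$. Clarke's rule for a maximum gives (6).

(d)⇒(a). Take $m=1$ and let $K\downarrow|\nabla f(y)|$. □

**Remark 3.1.** If $J=\emptyset$, then $h_\rho=-4\Phi(d_\Omega)=o(d_\Omega)$ near $x_0$. In that case (5) is MS of the original system, and we recover the known equivalence for inequalities [7–9].

The regularity of $h_\rho$ is the substance of the theorem. Adding $d_\Omega=0$ always produces MS, but $d_\Omega$ is not regular in general. By contrast, $h_\rho$ is convex for convex data and weakly convex for weakly convex data. In these cases BKKT makes $G-h_\rho$ a DC exact penalty function for the entire system.

If the original system satisfies $d_\Omega\le\kappa r$, part (I) gives the better constant $\mu=(n+1)\kappa$ near $x_0$. We do not know the optimal constant under BKKT alone.

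The first example shows that a finite subfamily cannot replace the reduction in (I), and that the added equality in (II) is needed.

**Example 3.1.** Let $X=B(0,1)\subset\mathbb R^2$ and $I=\emptyset$. Choose a smooth $\varphi\ge0$, supported in $[1/4,2]$ and equal to $1$ on $[1/2,1]$. Set
$$h_j(x)=\max\{|x_2|-x_1^2,\ -4^{-j}\varphi(2^j|x_1|)\},\qquad j=0,1,2,\dots$$
These functions are uniformly weakly convex and vanish where $|x_2|=x_1^2$. At every point, one of them equals $|x_2|-x_1^2$. Hence $\Omega=\{|x_2|=x_1^2\}$, and MS holds. Near $0$, every finite subfamily has the larger solution set $\{|x_2|\le x_1^2\}$.

Now consider the single equality
$$h(x)=\max\{|x_2|-x_1^2,\ -x_1^4\}=0.$$
It has the same $\Omega$ and the same $G=H=\max\{|x_2|-x_1^2,0\}$, so BKKT holds. PLV and ACQ hold at every feasible point as well. Yet MS fails at $0$, because $|h(s,0)|=s^4$ while $d_\Omega(s,0)\sim s^2$.

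We turn to the feasible set. For $y\in\Omega$, put $V(y)=\operatorname{span}\partial G(y)$ and $k(y)=n-\dim V(y)$.

**Theorem 3.2.** *Assume* (A) *and BKKT at $x_0$; in particular, MS suffices. For all sufficiently small $\rho$, the set $\Omega'=\Omega\cap B(x_0,\rho)$ has the following properties.*

(i) *For $y\in\Omega'$,*
$$T(\Omega,y)=\{d:G^0(y;d)=h_\rho^0(y;d)=0\},$$
*and the largest subspace in this cone is $V(y)^\perp$. If the original system satisfies MS, then it satisfies ACQ at every $y\in\Omega'$ where PLV holds.*

(ii) *Let $k=\max_{\Omega'}k(y)$. Then $\Omega'$ is covered by finitely many Lipschitz $k$-graphs, and $0<\mathcal H^k(\Omega')<\infty$. Its topological and Hausdorff dimensions both equal $k$.*

(iii) *The points near which $\Omega$ coincides with a Lipschitz graph, of dimension depending on the point, form a relatively open dense subset of $\Omega'$.*

(iv) *For $y\in\Omega'$ and $\varepsilon>0$, every feasible $y'$ close enough to $y$ is joined to $y$ by a feasible path of length at most $(1+\varepsilon)|y'-y|$.*

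***Proof.*** Take $\rho$ so small that (3) holds on $B(x_0,4\rho)$. Then (5) holds too.

**Step 1. Tangent cones.** The functions $G$ and $h_\rho$ are Lipschitz, directionally differentiable and zero on $\Omega'$. So their derivatives vanish on $T(\Omega,y)$. Conversely, if both derivatives vanish at $d$, then (5) gives $d_\Omega(y+sd)=o(s)$. Since $\partial h_\rho(y)\subset\partial G(y)$, both $d$ and $-d$ are tangent exactly when $d\perp\partial G(y)$.

The inclusion $T(\Omega,y)\subset\mathcal L(y)$ follows in the same way. If $d\in\mathcal L(y)$ and PLV holds, then $G(y+sd)=o(s)$. Also $h_j(y+sd)\ge-\eta(s|d|)$ for every $j$, by (2). Thus $r(y+sd)=o(s)$, and MS gives $d\in T(\Omega,y)$ if $\rho$ is small enough. This proves (i).

**Step 2. Open projections.** Put $N(y)=\kappa(\partial G(y)-\partial G(y))\supset\kappa M(y)$. Suppose that $N(y)$ contains no unit vector of a subspace $W$. We claim that $\pi_W$ maps each neighborhood of $y$ in $\Omega'$ onto a neighborhood of $\pi_Wy$ in $W$.

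By compactness and upper semicontinuity, there is $\varepsilon\in(0,1/4)$ with the following property. For all small $\sigma$ and all $y'\in\bar B(y,\sigma)$, the set $N(y')$ is at distance more than $4\varepsilon$ from the unit sphere of $W$.

Let $w\in W$ with $|w-\pi_Wy|<\varepsilon\sigma$, and minimize
$$f(x)=|\pi_Wx-w|+\varepsilon|x-y|^2/\sigma$$
over $\Omega\cap\bar B(y,\sigma)$. As $f(y)<\varepsilon\sigma$, a minimizer $y'$ lies in the open ball. If $\pi_Wy'\ne w$, then $f$ is smooth near $y'$, and $-\nabla f(y')/|\nabla f(y')|$ is within $4\varepsilon$ of a unit vector of $W$. By (3) it belongs to $N(y')$, a contradiction. Hence $\pi_Wy'=w$.

**Step 3. Covering by graphs.** This step is the standard argument for singular sets of semiconvex functions [11, 21]. Let $\Sigma(l,\tau)$ be the set of $y\in\Omega'$ for which $\partial G(y)$ contains an $(n-l)$-dimensional ball of radius $\tau$. We claim that it is covered by finitely many Lipschitz $l$-graphs.

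Choose such a ball for each point. These balls form a totally bounded family in the Hausdorff metric. So $\Sigma(l,\tau)$ splits into finitely many classes with two properties. Each class has diameter $D$ with $\omega(D)\le\tau/8$, and all its balls are within $\tau/8$ of one ball $z+\tau(\mathbb B\cap V)$, where $\dim V=n-l$.

Let $y,y'$ lie in one class, and let $v\in V$ be a unit vector. Choose $a\in\partial G(y)$ and $a'\in\partial G(y')$ within $\tau/8$ of $z+\tau v$ and $z-\tau v$, respectively. By (2), $\langle a-a',y'-y\rangle\le2\eta(|y'-y|)$. It follows that
$$|\pi_V(y'-y)|\le\tfrac14|y'-y|.$$
The class therefore lies in a Lipschitz graph over $V^\perp$.

**Step 4. A uniform radius.** Let $O\subset\Omega'$ be nonempty and relatively open, and put $l=\max_Ok(y)$. We show that finitely many Lipschitz $l$-graphs cover $O$. We may assume $l<n$.

For $y\in O$, the set $\partial G(y)$ contains $0$ and has dimension at least $n-l$. Thus $O\subset\bigcup_{i\ge1}\Sigma(l,1/i)$, and $\mathcal H^{l+1}(O)=0$.

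Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the semi-axes of the ellipsoid given by Proposition 2.2(i) for $\partial G(y)$. Suppose that $\lambda_{n-l}<1/(2n\kappa)$, and let $W$ be spanned by the last $l+1$ axes. Then $|\pi_Wv|<1$ for every $v\in N(y)$. By Step 2, $\pi_WO$ has interior in $W$, contradicting $\mathcal H^{l+1}(O)=0$. Hence $O\subset\Sigma(l,1/(2n\kappa))$, and Step 3 applies.

With $O=\Omega'$, this gives the covering in (ii) and $\mathcal H^k(\Omega')<\infty$. Step 2, at a point with $k(y)=k$ and with $W=V(y)^\perp$, gives $\mathcal H^k(\Omega')>0$.

**Step 5. Manifold points.** Let $O\subset\Omega'$ be nonempty and relatively open. Among its nonempty open subsets, choose $O_1$ with $l=\max_{O_1}k(y)$ as small as possible. Finitely many closed Lipschitz $l$-graphs cover $O_1$. One of them, say $\Gamma$ over $W$, contains a nonempty open subset $O_2$ of $O_1$. By minimality, some $y\in O_2$ has $k(y)=l$.

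We have $V(y)^\perp\subset T(\Omega,y)\subset T(\Gamma,y)$, so $\pi_W$ is injective on $V(y)^\perp$. Counting dimensions gives $V(y)\cap W=\{0\}$. By Step 2, $\pi_WO_2$ is a neighborhood of $\pi_Wy$. Thus $\Omega=\Gamma$ near $y$. Such points clearly form an open set, which proves (iii).

If $k(y)=k$, the hypothesis of Step 2 with $W=V(y)^\perp$ holds at $y$ and at all nearby feasible points. The manifold points near $y$ therefore have dimension $k$. So $\Omega'$ contains a topological $k$-ball. Topological dimension never exceeds Hausdorff dimension, which completes (ii).

**Step 6. Paths.** For feasible $x\ne y$, put $e(x)=(x-y)/|x-y|$. Since $G(x)=G(y)=0$, inequality (2) gives
$$\langle a,-e(x)\rangle\le\omega(|x-y|)\quad(a\in\partial G(x)),\qquad\langle a_0,e(x)\rangle\le\omega(|x-y|)\quad(a_0\in\partial G(y)).$$
By upper semicontinuity, $\max_{a\in\partial G(x)}|\langle a,e(x)\rangle|\to0$ as $x\to y$ in $\Omega$.

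Fix $\gamma\in(0,1)$. For feasible $x\neq y$ near $y$, (5) now gives $d_\Omega(x-se(x))\le\gamma s$ for small $s>0$. Hence $T(\Omega,x)$ meets $-e(x)+\gamma\mathbb B$.

Apply Proposition 2.2(ii) to $\dot x\in-e(x)+\gamma\mathbb B$ on a punctured neighborhood of $y$ in $\Omega$. The speed is at most $1+\gamma$, and $|x-y|$ decreases at rate at least $1-\gamma$. A maximal solution from $y'$ therefore ends at $y$ and has length at most $\frac{1+\gamma}{1-\gamma}|y'-y|$. □

The next example shows that neither the bound on the multipliers nor regularity can be dropped from Theorem 3.2.

**Example 3.2.** Let $(a_j,b_j)$ be the gaps of the ternary Cantor set. On $X=(0,1/2)$, put
$$h_j(x)=\max\{0,(x-a_j)(b_j-x)\}.$$
Assumption (A) holds with $\omega(t)=t$, and $\Omega$ is the part of the Cantor set in $X$. Both $T(\Omega,y)$ and $\mathcal L(y)$ equal $(-\infty,0]$ at $a_j$, equal $[0,\infty)$ at $b_j$, and equal $\mathbb R$ at all other feasible points. So ACQ holds everywhere, and every local minimizer of every $C^1$ objective has KKT multipliers.

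However, the multiplier at $a_j$ has order $(b_j-a_j)^{-1}$. Since $\Omega$ has noninteger dimension, no uniformly regular description of it satisfies MS. The merely Lipschitz description $d_\Omega=0$ does.

**Example 3.3.** Let $\varphi\ge0$ be smooth and vanish exactly on a Cantor set $Z$ of positive length. The weakly convex equality $|x_2|-\varphi(x_1)=0$ satisfies MS. Its solution set has small loops accumulating at every point of $Z\times\{0\}$. Thus it is not locally contractible, and "open dense" in Theorem 3.2(iii) cannot be improved to "of full measure".

Sets whose distance function is itself DC are studied in [22]. Our lemmas settle the corresponding question up to multiplicative constants, in every dimension.

**Corollary 3.1.** *Let $A\subset\mathbb R^n$ be closed and $x_0\in A$. The following are equivalent.*

(a) *Near $x_0$ there is a DC function $u$ with $d_A\le u\le C'd_A$ for some constant $C'$.*

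(b) *Near $x_0$ there is a convex function $F$ such that, at all nearby $y\in A$, every unit proximal normal lies in $\partial F(y)-\partial F(y)$.*

***Proof.*** Under (b), apply Lemmas 3.1 and 3.2 on a small ball, with $p=q=F$, $\omega=0$ and $S=A\cap\bar B(x_0,\rho)$. Then $u=(n+1)C(L)(F-F_S)$ is DC and majorizes $d_A$. It is Lipschitz and vanishes on $S$, which gives the upper bound.

Under (a), write $u=F-F_1$ with $F,F_1$ convex, and take $b\in\partial F_1(y)$. Then
$$F(x)-F(y)\ge\langle b,x-y\rangle+d_A(x).$$
A unit proximal normal $\nu$ at $y$ satisfies $d_A(x)\ge\langle\nu,x-y\rangle-O(|x-y|^2)$. Hence both $b$ and $b+\nu$ belong to $\partial F(y)$. □

**Corollary 3.2.** *Assume* (A) *with linear $\omega$, and BKKT at $x_0$. Let $f_1,\dots,f_m$ be Lipschitz and weakly convex on $X$. There is a neighborhood $U$ of $x_0$ such that, for almost every $v\in\mathbb R^n$, the local weak efficient solutions in $U$ for the objectives $f_k-\langle v,\cdot\rangle$ form a set of finite $\mathcal H^{m-1}$ measure. For $m=1$, there are finitely many local minimizers in $U$.*

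***Proof.*** Take $U$ relatively compact in $X$ and as in Theorem 3.1(d). It suffices to treat $v$ in a bounded set. By (6), there is one $\lambda>0$ such that each solution $y$ satisfies $v\in\sum_k\alpha_k\partial f_k(y)+\lambda M(y)$ for some weights $\alpha$.

For $z\in\mathbb R^{m-1}$ and $z_m=0$, define the weakly convex functions
$$p(x,z)=\max_k\big(f_k(x)-z_k\big)+\lambda G(x),\qquad q(x,z)=\lambda H(x).$$
At $z_k=f_k(y)-f_m(y)$, all terms of the maximum are equal. Therefore
$$(v,-\alpha_1,\dots,-\alpha_{m-1})\in\partial p(y,z)-\partial q(y,z).$$
These points lie in a compact part of the graph of $\partial p-\partial q$, which has finite $\mathcal H^{n+m-1}$ measure by Proposition 2.2(iii). Apply Proposition 2.2(iv) to the coordinate $v$, and project each fibre to the coordinate $y$. □

ACQ cannot replace BKKT in Corollary 3.2. In Example 3.2, every nonzero linear objective has infinitely many local minimizers near each feasible point.

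## LIST OF ABBREVIATIONS

ACQ: Abadie constraint qualification
BKKT: bounded Karush-Kuhn-Tucker condition
DC: difference of convex functions
KKT: Karush-Kuhn-Tucker
MS: metric subregularity
PLV: Pshenichnyi-Levin-Valadier
WDC: weakly delta-convex
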